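# A Short Proof that EF1-Restoration is PSPACE-Complete for Monotone Binary Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EF1-Restoration problem asks whether an allocation of indivisible goods can be made *envy-free up to one item* (EF1) by single-item transfers, none of which creates or increases EF1-envy. Chandramouleeswaran, Nimbhorkar and Rathi introduced the problem. We give a short proof of their theorem that it is PSPACE-complete for monotone binary valuations that can be evaluated in polynomial time. Hardness holds even if every bundle is worth 0 or 1 and only one agent is unhappy at the start, whether or not exchanges are also allowed. We reduce directly from Nondeterministic Constraint Logic: vertices become agents, edges become items, and three further agents and nine further items do the rest.

A second short reduction shows that, when only transfers are allowed, the problem is PSPACE-complete already for additive binary valuations. We also condense the proof that restoration is always possible for identical monotone valuations.

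## 1 Introduction

Indivisible goods cannot always be divided without envy. For monotone valuations, however, an EF1 allocation always exists and can be found efficiently [LMMS04, Bud11]. When the goods already have owners, one would like to repair the existing allocation gradually instead of starting afresh.

Chandramouleeswaran, Nimbhorkar and Rathi [CNR] formalized this task as EF1-Restoration. They solved it for some valuation classes and classified the general problem as PSPACE-complete [CNR, Theorem 5]. Their reduction, which builds on one of Igarashi et al. [IKSY24], is the only earlier proof we know. It starts from Perfect Matching Reconfiguration, whose hardness is in turn derived from Nondeterministic Constraint Logic (NCL) [BBH+19, HD05]. It defines four kinds of valuations by cases, and then rules out seven kinds of operations.

**Our Contribution:**

1. In Section 4, we reprove this theorem directly from NCL. Each agent has a *demand*, and a single rule defines all the valuations so that an agent is EF1-happy exactly when her demand is met. No list of forbidden operations is needed, because an edge that strays from its endpoints helps neither of them. The same instance works with and without exchanges. In the instances of [CNR] every valid operation is an exchange, so that reduction addresses the version with exchanges.

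2. In Section 5, we prove PSPACE-completeness for additive binary valuations when only transfers are allowed. This strengthens the NP-hardness in [CNR, Theorem 3(i)].

3. In Section 6, we give a brief proof of the positive result for identical monotone valuations [CNR, Theorem 1]. The algorithm and the idea behind its termination are theirs, and we only shorten the analysis.

These three sections are independent of one another.

**Further Related Work:** Treating vertices as agents and edges as items follows Christodoulou et al. [CFKS23]. The idea of restraining agents by immovable bundles that they would otherwise envy appears in [CNR, Section 6]. The labels and watchers of our Section 5 are adapted from [CNR, Section 5.1]. Our treatment of stray edges is the observation behind Viglietta's asynchronous NCL [Vig12], namely that leaving an edge temporarily undirected adds no power.

Frank and Suksompong [FS26] continue the study, begun in [IKSY24], of paths between two given fair allocations. Bredereck et al. [BDI+26] minimize the number of goods reallocated to reach fairness, with no condition on the intermediate allocations.

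## 2 Notation and Preliminaries

An instance consists of $n$ agents, a set $\mathcal G$ of $m$ items, and a valuation $v_i\colon 2^{\mathcal G}\to\mathbb R_{\ge 0}$ for each agent $i$. A valuation is *monotone* if adding an item never lowers it, and *binary* if adding an item raises it by 0 or 1. It is *additive* if $v(S)=\sum_{g\in S}v(g)$. In complexity statements, valuations are given in a form that can be evaluated in polynomial time.

An *allocation* $X$ partitions $\mathcal G$ into possibly empty bundles $X_i$, one per agent. The *utility* of agent $i$ is $v_i(X_i)$.

**Definition 2.1 (EF1-envy).** Let $\hat v(S)=\min_{g\in S}v(S\setminus g)$, with $\hat v(\emptyset)=v(\emptyset)$, and put
$$\varepsilon_{i\to j}(X)=\hat v_i(X_j)-v_i(X_i).$$
Agent $i$ *EF1-envies* $j$ if $\varepsilon_{i\to j}(X)>0$. She is *EF1-happy* if she EF1-envies nobody. An allocation is *EF1* if all agents are EF1-happy, and *near-EF1* if all but one are.

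**Definition 2.2 (NCL).** A *constraint graph* is a simple 3-regular graph $G=(V,E)$ with edge weights, in which the weights at each vertex are $1,1,2$ (an AND vertex) or $2,2,2$ (an OR vertex). A *configuration* directs every edge. It is *legal* if the edges entering each vertex have total weight at least 2. A *move* reverses one edge and must result in a legal configuration.

Given $G$, a legal configuration $C_0$ and an edge $e^*$, the problem NCL asks whether some sequence of moves from $C_0$ reverses $e^*$.

Hearn and Demaine proved that NCL, in this form, is PSPACE-complete [HD05, Theorems 5 and 12]. The only other result we use is Savitch's theorem, NPSPACE = PSPACE [Sav70].

## 3 The Problem and Our Results

### 3.1 Problem Setup

An *operation* is either a *transfer* of one item to another agent, or an *exchange* of one item each between two agents.

**Definition 3.1 (Valid operation [CNR]).** An operation taking $X$ to $Y$ is *valid* if $\varepsilon_{i\to j}(Y)\le\max\{0,\varepsilon_{i\to j}(X)\}$ for all agents $i,j$.

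If all values lie in $\{0,1\}$, this says just that no new pair $(i,j)$ appears in which $i$ EF1-envies $j$.

**Problem 3.2 (EF1-Restoration).** Given an instance and an allocation $X$, decide whether some sequence of valid transfers takes $X$ to an EF1 allocation.

**Remark 3.3.** The definition in [CNR] has one more clause: if every item is held by an agent who values it, then a valid transfer must preserve this property. The clause never applies in our reductions, where some item is always held by an agent to whom it is worthless. It is vacuous for identical valuations, where all agents value the same items.

### 3.2 Main Results

**Theorem 1.** *EF1-Restoration is PSPACE-complete for monotone binary valuations, even if every bundle is worth 0 or 1 and the input allocation is near-EF1. The same holds if valid exchanges are allowed in addition to valid transfers.*

**Theorem 2.** *With transfers only, EF1-Restoration is PSPACE-complete for additive binary valuations, even if the input allocation is near-EF1.*

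**Theorem 3.** *For identical monotone valuations over goods, every allocation can be made EF1 by at most $m$ valid transfers.*

## 4 PSPACE-completeness of EF1-Restoration

In this section, we prove Theorem 1.

**Containment in PSPACE:** Store only the current allocation, repeatedly guess a permitted operation and check that it is valid, and accept on reaching EF1. This takes polynomial space, so Savitch's theorem applies.

**Construction of the instance:** Let $(G,C_0,e^*)$ be an instance of NCL.

- The agents are the vertices of $G$, a *target agent* $t$, and two *keepers* $k_1,k_2$.
- The items are the edges of $G$, two *piles* $P_1,P_2$ of four items each, and an item $z$ that nobody values. (The only purpose of $z$ is Remark 3.3.)
- The input allocation $X$ gives each edge to its head in $C_0$, the pile $P_i$ to $k_i$, and $z$ to $t$.

Each agent has a *demand*:

- a vertex demands edges incident with her of total weight at least 2;
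- the keeper $k_i$ demands all of $P_i$;
- the agent $t$ demands $e^*$.

A pile is *foreign* to everyone except its keeper, so every agent has at least one foreign pile. For every agent $a$, define
$$
v_a(S)=\begin{cases}
1 & \text{if $S$ meets the demand of $a$, or contains two items of one pile foreign to $a$,}\\
0 & \text{otherwise.}
\end{cases}
$$
These valuations are monotone and binary. Each depends on at most 11 items, so it can be written down explicitly, and the construction takes polynomial time.

**Lemma 4.1.** *Suppose that each keeper holds at least three items of her own pile. Then an agent is EF1-happy if and only if her demand is met. If the demand of $t$ is not met, then she EF1-envies exactly the two keepers.*

*Proof.* An agent whose demand is met has the largest possible utility, and envies nobody. Any other agent has utility 0, since nobody holds two items of a foreign pile. She therefore EF1-envies the keeper of each pile foreign to her, whose bundle still contains two items of that pile after any one deletion. Finally, a non-keeper's bundle is worth 0 to $t$ without $e^*$, so $t$ does not EF1-envy its owner. ∎

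Call an allocation *feasible* if it meets all demands, except possibly that of $t$. By Lemma 4.1, a feasible allocation is EF1 if $t$ holds $e^*$, and otherwise $t$ is its only unhappy agent. In particular, $X$ is feasible and near-EF1.

**Lemma 4.2.** *An operation applied to a feasible allocation that is not EF1 is valid if and only if its result is feasible.*

*Proof.* An operation removes at most one item from each bundle, so Lemma 4.1 applies both before and after it. If the result is infeasible, then an agent who was EF1-happy has become unhappy. If it is feasible, then the only possible EF1-envy is from $t$ to the keepers, and this was already present. ∎

Thus restoration is possible if and only if some sequence of permitted operations leads from $X$, through feasible allocations, to one in which $t$ holds $e^*$.

**NCL ⟹ restoration by transfers:** Take a sequence of moves that ends with the first reversal of $e^*$. Imitate each move except the last by transferring the edge to its new head. These allocations are feasible because the configurations are legal. The last move shows that the holder of $e^*$ can spare it, so we finish by transferring $e^*$ to $t$.

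**Restoration by transfers and exchanges ⟹ NCL:** We first eliminate the exchanges. Call an item *relevant* to an agent if her demand mentions it. Since $G$ is simple, two agents have at most one relevant item in common. Hence, in any exchange, one of the two items is irrelevant to one of the two agents, say $a$.

Let $a$ hand over her item first and receive the other item second. In between, she holds the same relevant items as she does either before or after the exchange, and no other bundle has shrunk. So an exchange between feasible allocations splits into two transfers through a feasible allocation.

Now follow the resulting sequence of transfers, and *direct each edge towards the endpoint that held it most recently*. The first configuration is $C_0$, and each transfer reverses at most one edge. Every configuration is legal, because each vertex has her demand met and all the incident edges she holds point to her. At the end, $t$ holds $e^*$, so every vertex has incoming weight at least 2 without counting $e^*$. Hence $e^*$ can be reversed.

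The two implications show that the reduction is correct both with and without exchanges. This proves Theorem 1. ∎

## 5 EF1-Restoration for Additive Binary Valuations

In this section, we prove Theorem 2. Containment in PSPACE follows as before, by guessing transfers.

Say that an agent *approves* the items she values at 1. For additive binary valuations, $i$ EF1-envies $j$ exactly when $v_i(X_j)\ge v_i(X_i)+2$.

**Construction of the instance:** Let $(G,C_0,e^*)$ be an instance of NCL, and let $s$ be the tail of $e^*$ in $C_0$. We may assume $|E|\ge7$, since smaller instances can be solved directly.

An OR vertex has one *forbidden set*, consisting of its three edges. An AND vertex has two, each consisting of its weight-2 edge and one of its weight-1 edges. A configuration is legal exactly when no vertex is the tail of all the edges in one of its forbidden sets.

The items are the edges of $G$ and one *label* $\ell_a$ for every agent $a$. The agents are:

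- the vertices of $G$, who approve nothing;
- an agent $t$, who approves $e^*$ and $\ell_s$;
- for each forbidden set $F$, a *guard* who approves the edges in $F$ and, if $|F|=3$, her own label;
- for each edge $e$, three *watchers*, each of whom approves $e$ and all labels except her own and those of the endpoints of $e$.

For any configuration $C$, let $X^C$ be the allocation that gives each label $\ell_a$ to $a$ and each edge to its **tail**. The input allocation is $X^{C_0}$. The construction takes polynomial time.

**Claim 5.1.** *In $X^C$, the agents other than $t$ are all EF1-happy if and only if $C$ is legal. If $s$ holds $e^*$, then $t$ EF1-envies only $s$, and $\varepsilon_{t\to s}=1$. Otherwise $t$ is EF1-happy.*

*Proof.* Vertices and watchers value every bundle at most 1, so they are EF1-happy. The guard of $F$ has utility $|F|-2$, and so she is unhappy exactly when somebody holds all of $F$. As $G$ is simple, only the vertex to which $F$ belongs can do so. Finally, $t$ has utility 0, and her two approved items lie in one bundle exactly when $s$ holds $e^*$. ∎

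**Claim 5.2.** *A valid transfer from $X^C$ must move an edge to its other endpoint.*

*Proof.* Suppose that an edge $e$ moves to an agent $b$ who is not an endpoint of $e$. A watcher of $e$ other than $b$ has utility 0 and approves both $e$ and $\ell_b$. She begins to EF1-envy $b$.

Suppose that a label $\ell_a$ moves to $b$. Since $|E|\ge 7$, some edge is incident with neither $a$ nor $b$, and one of its three watchers is neither $a$ nor $b$. This watcher has utility 0 and approves both $\ell_a$ and $\ell_b$. She begins to EF1-envy $b$. ∎

Let $C$ be a legal configuration in which $e^*$ still has tail $s$. By the two claims, the valid transfers from $X^C$ correspond exactly to the moves from $C$. The resulting allocation is EF1 exactly when the move reverses $e^*$. Moreover, $X^{C_0}$ is near-EF1 by Claim 5.1. This proves Theorem 2. ∎

## 6 EF1-Restoration for Identical Monotone Valuations

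In this section, we prove Theorem 3 using the greedy rule of [CNR]. Let $v$ be the common valuation, and put
$$L=\min_k v(X_k),\qquad H=\max_k\hat v(X_k).$$
Then $X$ is EF1 exactly when $H\le L$. While $H>L$, choose a donor $d$ and an item $g\in X_d$ with $v(X_d\setminus g)=\hat v(X_d)=H$. Choose also a recipient $r$ with $v(X_r)=L$; she differs from $d$ because $v(X_d)\ge H$. Transfer $g$ to $r$, and call the result $Y$.

**Validity:** By monotonicity and the definition of $\hat v$,
$$
\begin{aligned}
v(Y_d)&=H, &\qquad v(Y_i)&\ge v(X_i)\quad\text{for } i\ne d,\\
\hat v(Y_r)&\le L, &\qquad \hat v(Y_j)&\le\hat v(X_j)\quad\text{for } j\ne r.
\end{aligned}
$$
In particular, $v(Y_k)\ge L$ and $\hat v(Y_k)\le H$ for all $k$. So $\varepsilon_{i\to j}(Y)\le0$ if $i=d$ or $j=r$, and $\varepsilon_{i\to j}(Y)\le\varepsilon_{i\to j}(X)$ otherwise.

**Termination:** By the same inequalities, $L$ never decreases, and an agent $k$ who has received an item satisfies $\hat v(X_k)\le L$ from then on. She is therefore never again a donor, so each item moves at most once. This proves Theorem 3. ∎

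## 7 Future Directions

1. The reduction in Section 5 does not cover exchanges, since the watchers need not notice when two agents swap labels. Does Theorem 2 remain true when valid exchanges are allowed?
2. Both reductions use a growing number of agents. What is the complexity of EF1-Restoration for a fixed number of agents with general additive valuations?
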